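\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Pricing Scheme}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}

\title{Dynamic pricing without an auctioneer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{dynamic pricing, price decentralization, total expected revenue function, acceleration, lower complexity bounds, nested logit}
\subjclass[2020]{90C25, 91B24, 90C60}

\begin{document}

\begin{abstract}
If producers post their own prices and consumers buy from the cheapest, the total expected revenue is nonsmooth, and the known price adjustment converges at the rate $\mathcal{O}(1/\sqrt{t})$. M\"uller, Nesterov and Shikhman obtained $\mathcal{O}(1/t^2)$ for a central pricing agent and left open whether this acceleration survives decentralization. We determine the optimal rate among all rules which adjust each price by the data of its own good. With $K$ producers, it is of order $1/\sqrt{t}$ while $t$ is below a fixed fraction of $K$, and of order $K/t^2$ once $t$ exceeds a multiple of $K\log\log K$. The lower bounds allow quotes of unlimited precision. If the $m$ lowest quotes are published, the second rate becomes $(1+K/m^2)/t^2$. Hence, about $\sqrt{K}$ published quotes are necessary and sufficient to replace the auctioneer. Arbitrarily small logit errors in the choice of the seller remove the dependence on $K$ altogether.
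\end{abstract}

\maketitle

\section{Introduction}

On many online marketplaces nobody is in charge of the price. Sellers post offers, the platform sorts them, and buyers take the cheapest. Fast price adjustment, however, is usually derived for an {\it auctioneer}, who sees total supply and total demand. In this paper we determine how much speed is lost without such an agent.

Our starting point is the model of M\"uller, Nesterov and Shikhman \cite{mns}. There, nested logit demand and quantity adjustment costs make the {\it total expected revenue function} smooth, so that an auctioneer can minimize it at the rate $\mathcal{O}(1/t^2)$. The decentralized alternative is the {\it trade design} of Nesterov and Shikhman \cite{ns}: each of $K$ producers has its own prices, and the orders go to the lowest quote. The minimum over the quotes destroys smoothness, and the rate in \cite{ns} is $\mathcal{O}(1/\sqrt{t})$. The conclusion of \cite{mns} poses the problem of overcoming this loss. To our knowledge, it has remained open.

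We first show that acceleration is possible. A deterministic rule, which is the same for all producers and uses only their own supply, orders and market share, converges at the rate $\mathcal{O}(\ln^2 t/t^2)$ on a fixed market. Its constant grows with $K$, and our main result says to what extent this is unavoidable. Suppose that the marketplace publishes the $m$ lowest quotes for every good, so that $m=1$ means publishing the market price. Among all {\it local rules}, which set each price by the observations on the same good, the optimal worst-case error after $t$ periods is of order
\[
\frac{1}{t^2}+\frac{1}{\sqrt{mt}} \quad \text{if } mt\le \frac{K}{256},
\qquad
\frac{1+K/m^2}{t^2} \quad \text{if } mt \ge 16K(1+\log_2\log_2 K).
\]
Thus, for $m=1$ the order $1/\sqrt{t}$ cannot be improved on a large market. Acceleration sets in after about $K$ periods, and the absence of the auctioneer then costs a factor of order $K$. This factor disappears if consumers make logit errors, however small, when they choose the seller. The thesis of \cite{mns} that {\it imperfect behavior} stabilizes markets was based on a comparison of upper bounds. For the choice of sellers it now becomes a proven separation.

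We turn to related work. Stochastic methods for the model of \cite{mns} are studied in \cite{pdog}, and accelerated price adjustment for Fisher markets in \cite{cjs}. In both papers there is one price per good. Updating each price by the data of its own good is a standard requirement on distributed t\^atonnement, see \cite{cf}. The schemes in \cite{mns} and \cite{ns} are of this form.

Our optimal scheme implements, by means of discounts, known methods for {\it finite sums}: accelerated stochastic approximation \cite{lan}, and accelerated variance reduction with mini-batches \cite{katyusha} and with the initial growth of weights from \cite{sjm}. The main work lies in the lower bound. The bounds for finite sums in \cite{ws} count evaluations of summands chosen by the method, those in \cite{as} count rounds in which everybody speaks, and those in \cite{tl,ak} count bits. None of them yields our bound. On the market all producers evaluate their supply in every period, those who are heard select themselves for each good separately, and one real quote can carry arbitrarily many bits. We prove that, nevertheless, aggregate information moves through a network of goods by only $\mathcal{O}(m/K)$ links per period. The use of graphs without short cycles goes back to \cite{linial}, and level-by-level contraction of information is familiar from broadcasting on trees \cite{ekps}. The new ingredient is a fourth moment contraction for the lowest quotes.

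We write $x^{(i)}$ for the components of $x\in\R^n$ and $e$ for the vector of ones. Inequalities, minima, the positive part $[x]_+$ and the product $x\circ y$ are taken componentwise. The Euclidean and the maximum norm are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a random variable $X$ we put $\|X\|_{L_r}=(\Ex|X|^r)^{1/r}$. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

\section{Pricing problem}

\subsection{Demand}
There are $n$ goods. Consumers of type $j=1,\ldots,J$ have mass $\mathcal{N}_j>0$ and choose from a set $I_j$ of goods. Their total surplus at prices $p\in\R^n$ is
\[
E(p)=\sum_{j=1}^J \mathcal{N}_j\, \Ex\Big(\max_{i\in I_j}\; a_j^{(i)}-p^{(i)}+\epsilon_j^{(i)}\Big),
\]
where the errors $\epsilon_j$ follow a nested logit model with smallest nest parameter $\beta_j$. The function $E$ is convex, and the demand is $x(p)=-\nabla E(p)\ge 0$. By \cite{mns}, it is Lipschitz with constant $\sum_j \mathcal{N}_j/\beta_j$. A type which considers a single good has constant demand and does not contribute to this constant.

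\subsection{Supply}
Producer $k=1,\ldots,K$, where $K\ge2$, has a closed convex set $\mathcal{Y}_k\subset\R^n_+$ of production plans. Its cost function $c_k$ is strongly convex because of quantity adjustment costs. The profit
\[
\pi_k(p)=\max_{y\in\mathcal{Y}_k}\; \langle p,y\rangle-c_k(y)
\]
is convex and nondecreasing, and the supply $y_k(p)=\nabla\pi_k(p)$ is Lipschitz. As shown in \cite{mns}, the equilibrium prices $p^\star$ are the minimizers over $\R^n_+$ of
\[
TER(p)=\sum_{k=1}^K\pi_k(p)+E(p).
\]
We abbreviate $\Delta(p)=TER(p)-TER(p^\star)$.

\begin{assumption}[Market parameters]\label{ass}
With respect to $\|\cdot\|_2$, the demand $x$ is $L$-Lipschitz and every supply $y_k$ is $L/K$-Lipschitz. The initial price $p_0\in\R^n_+$ and some equilibrium price $p^\star$ satisfy
\[
\|p_0-p^\star\|_2\le R,\qquad \|Ky_k(p_0)-x(p_0)\|_2\le LR,\quad k=1,\ldots,K.
\]
\end{assumption}

The last condition can always be met by enlarging $R$. Under Assumption \ref{ass}, the gradient of $TER$ is $2L$-Lipschitz, and convexity gives $\Delta(p_0)\le LR^2$. An auctioneer reaches the error $\mathcal{O}(LR^2/t^2)$ for every $K$, see \cite{mns}.

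\subsection{Trade}
In each period, producer $k$ posts a vector of quotes $p_k\in\R^n$. The market price is $p=\min_k p_k$, and the turnover is $x(p)$. Producer $k$ receives the orders $\sigma_k\circ x(p)$. As in \cite{ns}, the market shares are arbitrary subject to
\[
\sigma_k\ge0,\qquad \sum_{k=1}^K\sigma_k=e,\qquad \sigma_k^{(i)}=0\ \text{ if }\ p_k^{(i)}>p^{(i)}.
\]
For every good, the marketplace publishes the {\it list} of the $m$ lowest quotes with the names of their producers, where $1\le m\le K$. The quality of the quotes is measured by the nonsmooth function
\[
TER(p_1,\ldots,p_K)=\sum_{k=1}^K\pi_k(p_k)+E\Big(\min_k p_k\Big)\ \ge\ TER\Big(\min_k p_k\Big).
\]
Its minimum over nonnegative quotes is $TER(p^\star)$. Intermediate quotes may be negative, like the extrapolated prices in \cite{mns}.

\begin{definition}[Local rule]
A local rule determines each quote $p_k^{(i)}$ as a measurable function of a common random seed and of the past values of the own supply $y_k^{(i)}(p_k)$, the own share $\sigma_k^{(i)}$, the turnover $x^{(i)}(p)$ and the list for good $i$. The function may depend on $k$, on $i$ and on the period. The error after $t$ periods is
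\[
\Ex\, TER(p_1,\ldots,p_K)-TER(p^\star),
\]
evaluated at the quotes of period $t+1$, which have to be nonnegative.
\end{definition}

Some restriction of this kind is needed. Otherwise, for $n\ge K$, each producer could reserve one good and write its entire supply vector into the digits of this quote. That would merely simulate the auctioneer.

\begin{definition}[Optimal rate]
$\Err_{K,m}(t)$ is the infimum of all $\varepsilon$ such that, for any $n$, $L$, $R$ and $p_0$, some local rule has error at most $\varepsilon LR^2$ after $t$ periods, on every market satisfying Assumption \ref{ass} and for every resolution of ties.
\end{definition}

\begin{theorem}[Optimal rate of trade]\label{thm:main}
Let $K\ge2$, $1\le m\le K$ and $t\ge1$. Then
\begin{align*}
\Err_{K,m}(t)&\asymp \frac1{t^2}+\frac1{\sqrt{mt}} &&\text{if } mt\le K/256,\\
\Err_{K,m}(t)&\asymp \frac{1+K/m^2}{t^2} &&\text{if } mt\ge 16K(1+\log_2\log_2K).
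\end{align*}
\end{theorem}

The upper bounds are given by Theorem \ref{thm:sales}, and the lower bounds by Theorems \ref{thm:one} and \ref{thm:many}.

\section{Dynamics}

\subsection{Share matching}
We begin with a scheme that needs neither published quotes nor randomness. It rests on the fact that competition for market shares computes an average. The geometric stepsizes are in the spirit of \cite{goffin}.

\begin{lemma}[Averaging by shares]\label{lem:avg}
Let the quotes $v_1,\ldots,v_K$ for one good have mean $\bar v$, and let $v_k\le\bar v+\delta$ for all $k$. If $\sigma_k$ are the resulting shares, then the numbers $v_k+\delta(\sigma_k-1/K)$ have mean $\bar v$ and do not exceed $\bar v+(1-1/K)\delta$.
\end{lemma}
\begin{proof}
The mean is preserved since the shares sum to one. If $\sigma_k=0$, the quote falls by $\delta/K$. If $\sigma_k>0$, then $v_k$ is minimal, so $v_k\le\bar v$, and it rises by at most $(1-1/K)\delta$.
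\end{proof}

In this subsection we assume bounded capacities. Let $G$ bound all components of $x$ and of the $y_k$, and put
\[
\omega=\min\left\{\frac{R}{36\sqrt n},\frac{LR^2}{2KnG}\right\},\quad
\delta=\frac{KG}{L}+6\omega,\quad
\tau_s=\left\lceil K\ln\frac{K\delta(s+1)^3}{\omega}\right\rceil .
\]

\begin{tcolorbox}
\begin{algo}\label{algo:share}
Producer $k$ starts from $p_{k,0}=q_{k,0}=p_0$. In cycle $s=1,2,\ldots$:
\begin{itemize}
\item[1)] Post $q_{k,s-1}$, receive the orders $o_k$, and set
\[
v_k=q_{k,s-1}-\frac{K}{2L}\big(y_k(q_{k,s-1})-o_k\big);
\]
\item[2)] For $r=0,\ldots,\tau_s-1$ post $v_k$, observe the share $\sigma_k$, and add $\delta(1-1/K)^r(\sigma_k-e/K)$ to $v_k$;
\item[3)] Set $p_{k,s}=[v_k]_+$ and $q_{k,s}=p_{k,s}+\frac{s-1}{s+2}(p_{k,s}-p_{k,s-1})$.
\end{itemize}
\end{algo}
\end{tcolorbox}

\begin{theorem}[Acceleration under trade]\label{thm:share}
For every resolution of ties, Pricing Scheme \ref{algo:share} satisfies
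\[
TER(p_{1,N},\ldots,p_{K,N})-TER(p^\star)\le\frac{17LR^2}{(N+1)^2}.
\]
The first $N$ cycles take $\mathcal{O}\big(NK\ln\big(NKn(1+\frac{G}{LR})\big)\big)$ periods.
\end{theorem}
\begin{proof}
Let $\bar v_s$ be the mean of the $v_k$ in cycle $s$, which step 2 does not change. Put $\tilde p_0=\tilde q_0=p_0$, $\tilde p_s=[\bar v_s]_+$ and $\tilde q_s=\tilde p_s+\frac{s-1}{s+2}(\tilde p_s-\tilde p_{s-1})$. We claim that for $s\ge1$
\begin{equation}\label{eq:close}
\|p_{k,s}-\tilde p_s\|_\infty\le\frac{\omega}{(s+1)^3},\qquad \|q_{k,s}-\tilde q_s\|_\infty\le\frac{3\omega}{s^3}.
\end{equation}
By induction, the quotes in step 1 differ from each other by at most $6\omega$. Since $\|y_k-o_k\|_\infty\le G$, step 2 starts with $v_k\le\bar v_s+\delta e$. By Lemma \ref{lem:avg}, it ends with $v_k\le\bar v_s+\frac{\omega}{K(s+1)^3}e$. The deviations from the mean sum to zero, so $\|v_k-\bar v_s\|_\infty\le\omega/(s+1)^3$. This gives \eqref{eq:close}.

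The orders add up to $x(\min_k q_{k,s-1})$. Averaging step 1, we therefore obtain
\[
\tilde p_s=\Big[\tilde q_{s-1}-\frac1{2L}\nabla TER(\tilde q_{s-1})+\xi_s\Big]_+ .
\]
Here $\xi_1=0$, and Assumption \ref{ass} and \eqref{eq:close} yield $\|\xi_s\|_2\le6\sqrt n\,\omega/(s-1)^3$ for $s\ge2$. Hence $\sum_s s\|\xi_s\|_2\le R/2$. For this perturbed fast gradient method, applied to a convex function with $2L$-Lipschitz gradient, \cite[Proposition 2]{srb} states that
\[
\Delta(\tilde p_N)\le\frac{4L}{(N+1)^2}\Big(\|p_0-p^\star\|_2+2\sum_{s=1}^N s\|\xi_s\|_2\Big)^2 .
\]
The right-hand side is at most $16LR^2/(N+1)^2$. Passing from $\tilde p_N$ to the individual quotes changes the revenue by at most $(K+1)nG\omega/(N+1)^3\le LR^2/(N+1)^2$. The number of periods is $\sum_{s\le N}(1+\tau_s)$.
\end{proof}

If demand is positive and ties go to a single seller, a producer reads its share off its orders. Pricing Scheme \ref{algo:share} then uses only own supply and own orders, as does the rule in \cite{ns}.

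\begin{remark}[Auction design]
In the second design of \cite{ns}, the $J$ consumer types post bids, and each good goes to the highest bidders. Let type $j$ add $\frac{J}{2L}$ times its demand minus its deliveries in step 1, and reverse the sign of the correction in step 2. Lemma \ref{lem:avg} then applies to the numbers $-v_j$. If the Lipschitz constants of the $J$ demands sum to at most $L$, and $G$ also bounds total supply, the same proof gives Theorem \ref{thm:share} with $J$ in place of $K$. \qed
\end{remark}

\subsection{Sales}
In terms of periods, Theorem \ref{thm:share} gives the order $K^2/t^2$ up to logarithms. To reach the optimal dependence on $K$, we use the published lists. The function $TER$ is the mean of the convex functions $f_k=K\pi_k+E$, whose gradients $Ky_k-x$ are $2L$-Lipschitz.

Fix any $\eta>0$. Suppose that all producers have posted the same vector $q$, so that $x(q)$ is public and producer $k$ knows $y_k(q)$. In a {\it sale}, at most $m$ designated producers quote $q-\eta y_k(q)$, and the others stay at $q$. Every nonzero discount appears in the lists. Hence $\nabla f_k(q)$ becomes public for the designated producers, component by component.

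A {\it step} starts from points $u,w,z\in\R^n_+$ and weights $a>0$, $A\ge0$. With $B=a^2/m$, $C=A+B+a$ and an estimate $g$ of $\nabla TER(q)$, it computes
\begin{equation}\label{eq:step}
q=\frac{Au+Bw+az}{C},\quad z^+=\Big[z-\frac{a}{6L}g\Big]_+,\quad u^+=\frac{Au+Bw+az^+}{C}.
\end{equation}
Let $\ell$ be the linearization of $TER$ at $q$, and $D=TER(w)-\ell(w)\ge 0$. The standard inequality for convex functions with $2L$-Lipschitz gradient gives
\begin{equation}\label{eq:coco}
\frac1K\sum_{k=1}^K\|\nabla f_k(q)-\nabla f_k(w)\|_2^2\le4LD.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Suppose that $a^2\le C$, $\Ex g=\nabla TER(q)$ and $\Ex\|g-\Ex g\|_2^2\le\frac{8L}{m}(D+\vartheta)$ for some $\vartheta\ge0$. Then
\[
C\,\Ex\Delta(u^+)+3L\,\Ex\|z^+-p^\star\|_2^2\le A\Delta(u)+B\big(\Delta(w)+\vartheta\big)+3L\|z-p^\star\|_2^2 .
\]
\end{lemma}
\begin{proof}
Put $h=z^+-z$. Smoothness, Young's inequality and the projection property give, respectively,
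\begin{align*}
C\cdot TER(u^+)&\le C\cdot TER(q)+a\langle\Ex g,h\rangle+L\|h\|_2^2,\\
a\langle\Ex g-g,h\rangle&\le\frac{a^2}{8L}\|g-\Ex g\|_2^2+2L\|h\|_2^2,\\
a\langle g,h\rangle&\le a\langle g,p^\star-z\rangle+3L\big(\|z-p^\star\|_2^2-\|z^+-p^\star\|_2^2-\|h\|_2^2\big).
\end{align*}
We add these inequalities and take expectations. The terms with $\|h\|_2^2$ cancel, and the variance contributes at most $B(D+\vartheta)$. By the definition of $q$,
\[
C\cdot TER(q)+a\langle\Ex g,p^\star-z\rangle=A\ell(u)+B\ell(w)+a\ell(p^\star).
\]
It remains to use $\ell\le TER$ and $\ell(w)+D=TER(w)$.
\end{proof}

\begin{tcolorbox}
\begin{algo}\label{algo:sales}
Put $M=\lceil K/m\rceil$, $\Omega_0=1$ and $w_0=z=p_0$. In epoch $s=0,1,\ldots$:
\begin{itemize}
\item[1)] Set $u=w=w_s$ and $A=a^2=\Omega_s/(1+M/m)$. All producers post $w$, and $M$ sales make every $\nabla f_k(w)$ public;
\item[2)] Make $M$ consecutive steps \eqref{eq:step}, with results $u_1,\ldots,u_M$. In each step all producers post $q$. Then producers $k_1,\ldots,k_m$, drawn uniformly and independently, hold a sale, and
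\[
g=\nabla TER(w)+\frac1m\sum_{l=1}^m\big(\nabla f_{k_l}(q)-\nabla f_{k_l}(w)\big);
\]
\item[3)] Set $\Omega_{s+1}=\Omega_s+Ma$ and
\[
w_{s+1}=\frac{Au_M+(B+a)(u_1+\ldots+u_M)}{\Omega_{s+1}}.
\]
\end{itemize}
\end{algo}
\end{tcolorbox}

All operations are componentwise, so this is a local rule. In period $t+1$ everybody posts the last computed $w_s$.

\begin{theorem}[Upper bounds]\label{thm:sales}
For all $t\ge1$,
\[
\Err_{K,m}(t)\le144\max\left\{\frac1{t^2},\frac1{\sqrt{mt}}\right\}.
\]
If $mt\ge16K(1+\log_2\log_2K)$, then $\Err_{K,m}(t)\le2304\,(1+2K/m^2)/t^2$.
\end{theorem}
\begin{proof}
For the second bound we use Pricing Scheme \ref{algo:sales}. By \eqref{eq:coco}, Lemma \ref{lem:step} applies with $\vartheta=0$. We sum it over an epoch, use $A+MB=\Omega_s$, and apply convexity to $w_{s+1}$. This shows that $\Omega_s\Ex\Delta(w_s)+3L\,\Ex\|z-p^\star\|_2^2$ does not increase from epoch to epoch. Consequently,
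\[
\Ex\Delta(w_s)\le4LR^2/\Omega_s .
\]
Write $\Omega_s=\alpha_s^2M^2/(1+M/m)$ with $\alpha_s>0$. Then $\alpha_{s+1}^2=\alpha_s^2+\alpha_s$ and $\alpha_0\ge(Mm)^{-1/2}\ge1/K$. From $\alpha_{s+1}\ge\sqrt{\alpha_s}$ we get $\alpha_{s_0}\ge1/2$ for $s_0=\lceil\log_2\log_2K\rceil$. Afterwards $\alpha_{s+1}\ge\alpha_s+1/3$, so $\alpha_s\ge(s-s_0+1)/3$. An epoch lasts at most $4M$ periods, and $t\ge8Ms_0$ because $M\le2K/m$. For $s\ge\lfloor t/(4M)\rfloor$ we thus have $\alpha_s\ge t/(24M)$, and the bound follows.

The first bound is trivial for $t=1$. Otherwise, make $S=\lfloor t/2\rfloor\ge t/3$ steps from $u=z=p_0$, with the fixed point $w=p_0$ and with $g=\frac1m\sum_l\nabla f_{k_l}(q)$. By \eqref{eq:coco} and Assumption \ref{ass}, the variance condition holds with $\vartheta=LR^2/4$. In step $r$ take $a_r=\theta r/2$, where $\theta=\min\{1,\sqrt{m/S^3}\}$, and let $A_1=0$, $A_{r+1}=C_r$. Then $C_r\ge\theta r(r+1)/4\ge a_r^2$. Summing Lemma \ref{lem:step}, we obtain for the last point $u$
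\[
\frac{\theta S^2}{4}\,\Ex\Delta(u)\le\Big(3+\frac54\sum_{r=1}^S\frac{a_r^2}{m}\Big)LR^2\le4LR^2 .
\]
Hence $\Ex\Delta(u)\le16LR^2\max\{S^{-2},(mS)^{-1/2}\}$.
\end{proof}

\section{Lower bounds}

Throughout this section $L=R=1$, $p_0=e$ and $T=t+1$. We write $u=p-e$. Equal quotes are ranked by the producers' names, and the first producer in the list gets all orders. Every consumer type considers a single good. The error of a rule is at least $\Ex\Delta(p)$, where $p\ge0$ is the market price in period $T$.

\subsection{One good}
For $n=1$ locality is no restriction.

\begin{theorem}[No acceleration on a large market]\label{thm:one}
If $mt\le K/256$, then $\Err_{K,m}(t)\ge1/(150\sqrt{mT})$.
\end{theorem}
\begin{proof}
Split the producers into $M=128mT\le K$ groups of almost equal size. Group $j$ contains a fraction $\alpha_j\le2/M$ of them and receives an independent uniform sign $b_j$. Consider the conjugate functions
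\[
\psi(u)=\tfrac12\big(|u|-\tfrac12\big)_+^2,\qquad\psi^\star(v)=\tfrac12|v|+\tfrac12v^2 .
\]
The demand equals $1$. A member of group $j$ has the costs $y+\psi^\star(Ky-1+b_j/2)/K$ on $\R_+$. For $p\ge0$ its supply is $(1+\psi'(u)-b_j/2)/K$. Up to a constant, we get on $\R_+$
\[
TER(p)=\psi(u)-vu,\qquad v=\frac12\sum_{j=1}^M\alpha_jb_j .
\]
The minimum $-\psi^\star(v)$ is attained at some $|u|\le1$, and Assumption \ref{ass} holds.

Fix the seed. Given the past lists, each producer has one possible quote for each value of its sign. Sort these $2K$ possibilities by quote and name, and go through them until $m$ true ones are found. Whenever the sign needed is still unknown, uncover it. This produces the next list. Each uncovered sign confirms the current possibility with probability $1/2$. Hence, on average at most $2mT$ signs are uncovered in $T$ periods.

Let $\hat v$ be the conditional expectation of $v$ given the uncovered signs. It is a sum of martingale increments of size at most $1/M$, so $\Ex\hat v^2\le2mT/M^2=1/(64M)$. On the other hand, $\Ex v^4\le3(\Ex v^2)^2$ and H\"older's inequality give $\Ex|v|\ge(\Ex v^2/3)^{1/2}\ge(12M)^{-1/2}$. The market price in period $T$ is determined by the uncovered signs. Therefore,
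\[
\Ex\Delta(p)\ge\Ex\psi^\star(v)-\Ex\psi^\star(\hat v)\ge\frac{\Ex|v|-\Ex|\hat v|}{2}\ge\frac{0.08}{\sqrt M}\ge\frac{1}{150\sqrt{mT}} .
\]
After averaging over the seed, some choice of signs has at least this error.
\end{proof}

\subsection{Many goods}
For long horizons we construct a market on which each equilibrium price depends on the demand for distant goods.

Let $\kappa\in\{2,K\}$ and $d=\kappa-1$. Consider the free product of $\kappa$ cyclic groups of order $\kappa$. We call the left cosets of the $l$-th factor the {\it blocks} of technology $l$. The incidence graph of elements and blocks is a $\kappa$-regular tree. The distance between two elements is the number of blocks on the path joining them. The sphere of radius $j\ge1$ has $\kappa d^{2j-1}$ elements.

Free products of finite groups are residually finite \cite{gruenberg}. For any radius $\rho>T$, there is thus a finite quotient which is injective on the balls of radius $\rho+2$. Its $n$ elements are our goods. Each technology partitions them into blocks of size $\kappa$, and left multiplications act transitively and preserve these partitions.

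Let $P_l$ be the orthogonal projection which averages a vector over each block of technology $l$, and put $W=P_1+\ldots+P_\kappa$. For an integer $r\ge2$ let
\[
\lambda=\frac{d}{\kappa r(r-1)}\in\Big[\frac1{2r^2},1\Big].
\]
Technology $l$ is used by $\lfloor K/\kappa\rfloor$ producers. They have $\mathcal{Y}_k=\R^n_+$ and
\[
c_k(y)=\langle e,y\rangle+K\Big\langle y-\frac eK,\Big(P_l+\frac\lambda\kappa I\Big)^{-1}\Big(y-\frac eK\Big)\Big\rangle .
\]
Their supply is $1/K$-Lipschitz, and on each block it depends only on their quotes for this block. For $p\ge0$ it equals
\[
y_k(p)=\frac eK+\frac1{2K}\Big(P_l+\frac\lambda\kappa I\Big)u,
\]
since this vector is nonnegative for $u\ge-e$. If a producer is left over, it supplies $e/K$ at all prices. The demand is $e+\gamma b$, where $\gamma>0$ is small and $b\in\{-1,1\}^n$ consists of independent uniform signs. With $\nu=\lfloor K/\kappa\rfloor/(2K)\in[\frac1{4\kappa},\frac1{2\kappa}]$, we have on $\R^n_+$
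\[
\nabla TER(p)=\nu(W+\lambda I)(u-u_\star),\qquad u_\star=\frac\gamma\nu(W+\lambda I)^{-1}b .
\]
Since $0\preceq W\preceq\kappa I$, always $\|u_\star\|_2\ge\gamma\sqrt n$. Hence, whenever $\|u_\star\|_2\le1$, Assumption \ref{ass} holds with $p^\star=e+u_\star$, and
\begin{equation}\label{eq:growth}
\Delta(p)\ge\frac{\nu\lambda}{2}\|u-u_\star\|_2^2\ge\frac{\|u-u_\star\|_2^2}{16\kappa r^2}\qquad\text{for all }p\ge0.
\end{equation}

Fix a good $o$. For $1\le j\le\rho$, let $S_j$ be the sum of the signs at distance $j$ from $o$, divided by the square root of their number. These variables are orthonormal.

\begin{lemma}[Dependence on distant demand]\label{lem:green}
Let $Z=r^{-1/2}\sum_{j=r}^{2r-1}(-1)^jS_j$. If $\rho$ is large enough in terms of $\kappa$ and $r$, then
\[
\Ex\big(Zu_\star^{(o)}\big)\ge\frac1{20}\big\|u_\star^{(o)}\big\|_{L_2}.
\]
\end{lemma}
\begin{proof}
Put $\zeta=1-1/r$. On the infinite tree, let $\varphi$ take the value $\varphi_j=(-\zeta/d)^j$ at distance $j$ from $o$. Then $W\varphi$ equals $\varphi_0+d\varphi_1=1-\zeta$ at $o$. At distance $j\ge1$ it equals
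\[
\frac{\varphi_{j-1}+2d\varphi_j+d^2\varphi_{j+1}}{\kappa}=-\frac{d(1-\zeta)^2}{\kappa\zeta}\varphi_j=-\lambda\varphi_j .
\]
Thus $(W+\lambda I)\varphi=(1-\zeta+\lambda)\mathbf{1}_o$, where $\mathbf{1}_o$ is the unit vector at $o$. Moreover,
\[
\|\varphi\|_2^2\le\frac\kappa d\sum_{j\ge0}\zeta^{2j}\le\frac{\kappa r}{d}.
\]
Let $\varphi^\rho$ be the restriction of $\varphi$ to the ball of radius $\rho\ge2r$, regarded as a vector in $\R^n$. Since $\zeta^{r}\ge1/4$,
\[
\Ex\big(Z\langle\varphi^\rho,b\rangle\big)=\sqrt{\frac{\kappa}{dr}}\sum_{j=r}^{2r-1}\zeta^j\ge\frac1{16}\sqrt{\frac{\kappa r}{d}}\ge\frac1{16}\|\varphi^\rho\|_2 .
\]
The vector $(W+\lambda I)\varphi^\rho$ is the same on the tree and on the quotient. Hence $g=(1-\zeta+\lambda)(W+\lambda I)^{-1}\mathbf{1}_o\in\R^n$ satisfies
\[
\|g-\varphi^\rho\|_2\le\frac{\kappa+1}{\lambda}\|\varphi-\varphi^\rho\|_2 ,
\]
which tends to zero as $\rho\to\infty$. Finally, $u_\star^{(o)}$ is a positive multiple of $\langle g,b\rangle$, and $\|\langle g,b\rangle\|_{L_2}=\|g\|_2$.
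\end{proof}

Now fix a local rule. Let $\mathcal{V}$ be the $\sigma$-field generated by the seed, by $b^{(o)}$ and by the lists for good $o$ in the periods $1,\ldots,T$. By induction, the quotes for a good in period $s$ depend only on the seed and on the signs within distance $s$. Therefore,
\begin{equation}\label{eq:local}
\Ex(S_j\,|\,\mathcal{V})=0\qquad\text{for }j>T.
\end{equation}
If all technologies are different, aggregate information travels much more slowly than this. The following key estimate is proved in the Appendix.

\begin{proposition}[Speed of aggregation]\label{prop:speed}
Let $\kappa=K$. There is an absolute constant $C_0$ such that for every local rule and $1\le j\le\rho$
\[
\big\|\Ex(S_j\,|\,\mathcal{V})\big\|_{L_2}\le2^{\,1+C_0mT/K-j}.
\]
\end{proposition}

\begin{theorem}[Cost of decentralization]\label{thm:many}
There is an absolute constant $c>0$ such that for all $K$, $m$ and $t\ge1$
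\[
\Err_{K,m}(t)\ge c\left(\frac1{t^2}+\frac{K}{(K+mt)^2}\right).
\]
\end{theorem}
\begin{proof}
We use the construction twice: with $\kappa=2$ and $r=T+1$, and with $\kappa=K$ and $r=\lceil C_0mT/K\rceil+8$. It suffices to bound the error from below by an absolute multiple of $1/(\kappa r^2)$. In both cases $\|\Ex(Z|\mathcal{V})\|_{L_2}\le1/64$, by \eqref{eq:local} and by Proposition \ref{prop:speed}, respectively.

Write $U=u_\star^{(o)}$ and $\chi=\|U\|_{L_2}$. By transitivity, $\chi$ does not depend on $o$. Lemma \ref{lem:green} gives
\[
\|U-\Ex(U|\mathcal{V})\|_{L_2}\ge\Ex(ZU)-\Ex\big(\Ex(Z|\mathcal{V})\,U\big)\ge\frac\chi{20}-\frac\chi{64}\ge\frac\chi{40}.
\]
Let $U'$ be a conditionally independent copy of $U$ given $\mathcal{V}$. Then $\Ex(U-U')^2\ge\chi^2/800$. Since $U$ is a linear form in independent signs, $\Ex(U-U')^4\le16\,\Ex U^4\le48\chi^4$. By the Paley--Zygmund inequality, $|U-U'|\ge\chi/40$ has probability at least $4c_1$, where $c_1>0$ is absolute. The market price of good $o$ in period $T$ is $\mathcal{V}$-measurable. Hence its deviation $u^{(o)}$ satisfies
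\[
\mathbb{P}\big(|u^{(o)}-U|\ge\chi/80\big)\ge2c_1 .
\]
Choose $\gamma$ such that $\Ex\|u_\star\|_2^2=n\chi^2=c_1$. Then $\gamma\le1$, so the demand is nonnegative, and $\|u_\star\|_2>1$ has probability at most $c_1$. Summing over all goods, we obtain
\[
\Ex\Big(\|u-u_\star\|_2^2\cdot\mathbf{1}\{\|u_\star\|_2\le1\}\Big)\ge n\,c_1\frac{\chi^2}{6400}=\frac{c_1^2}{6400}.
\]
So, for some $b$ with $\|u_\star\|_2\le1$, the mean of $\|u-u_\star\|_2^2$ over the seed is at least $c_1^2/6400$. Now \eqref{eq:growth} finishes the proof.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}[Ties]
The lower bounds do not need a hostile resolution of ties. The proofs remain valid if the ranking of names is drawn at random for every good and period, since it can be included in the seed. They do not cover an even split of the orders, under which a share reveals the number of cheapest sellers. The even split is the limit of the model in the next section. \qed
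\end{remark}

\section{Imperfect choice of sellers}

So far, consumers may err between goods, but never between sellers. Now let the $K$ offers of each good form a further nest with a known parameter $0<\mu\le\min_j\beta_j$. The shares and the inclusive price are
\[
\sigma_k^{(i)}=\frac{\exp(-p_k^{(i)}/\mu)}{\sum_{l}\exp(-p_l^{(i)}/\mu)},\qquad
p^{(i)}=-\mu\ln\Big(\frac1K\sum_{l=1}^K\exp(-p_l^{(i)}/\mu)\Big),
\]
and the turnover is $x(p)$. As $\mu\to0$, the inclusive price tends to the lowest quote.

\begin{theorem}[Logit errors replace the auctioneer]\label{thm:logit}
Under Assumption \ref{ass} there is a deterministic local rule which is the same for all producers, uses only own supply, orders and shares, and leads after $t$ periods to a common price $w\ge0$ with
\[
\Delta(w)\le\frac{144LR^2}{t^2},
\]
whatever the values of $K$ and $\mu$.
\end{theorem}
\begin{proof}
Suppose that all producers post $q$. Each of them learns $y_k(q)$ and, from its orders $x(q)/K$, the demand. In the next period producer $k$ quotes $q^{(i)}-\mu\ln(1+y_k^{(i)}(q))$ for good $i$. Its share is
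\[
\sigma_k^{(i)}=\frac{1+y_k^{(i)}(q)}{K+\sum_ly_l^{(i)}(q)},
\]
which reveals the total supply. After two periods everybody thus knows $\nabla TER(q)$.

Make the steps \eqref{eq:step} from $w=z=p_0$ with this exact gradient, with $m=1$ and $A=0$, and take $u^+$ as the next $w$. Use $a_0=1$ and $a_{s+1}^2=a_s^2+a_s$, so that $a_s\ge1+s/3$. By Lemma \ref{lem:step}, $a_s^2\Delta(w)\le4LR^2$ after $s$ steps. For $s=\lfloor t/2\rfloor$ we have $a_s\ge t/6$.
\end{proof}

Economically, the difference is one of aggregation. The lowest quote carries the knowledge of one seller, whereas the denominator of a logit share is a sum over all of them.

\section{Conclusion}

The nonsmoothness of the trade design does not prevent acceleration. What limits the speed is the number of producers who have to be heard. If only the market price is public, the optimal error of local rules is of order $1/\sqrt t$ for short horizons and $K/t^2$ for long ones. In the long run, a marketplace recovers the auctioneer's rate by publishing about $\sqrt K$ quotes per good, and no smaller order suffices. Logit errors in the choice of the seller achieve the same without any published quote.

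Some questions remain. Theorem \ref{thm:main} leaves a window of horizons, of relative width $\mathcal{O}(\log\log K)$, in which our bounds do not match. The hard markets for the term $K/(mt)^2$ have exponentially many goods, so better rates are not excluded for small $n$. We also do not know whether the factor $K$ can be attained without randomization. Finally, as in \cite{mns,ns}, the producers follow the rule and do not act strategically.

\section*{Appendix}

We prove Proposition \ref{prop:speed}. We use Burkholder's inequality \cite{burkholder} in the following form. If $X$ is the final value of a finite martingale starting at zero, and $[X]$ is the sum of its squared increments, then
\begin{equation}\label{eq:burk}
\|X\|_{L_4}^2\le9\,\big\|[X]\big\|_{L_2},\qquad\big\|[X]\big\|_{L_2}\le9\,\|X\|_{L_4}^2. \tag{A.1}
\end{equation}

\begin{proof}
Put $c_0=756^{-4}$, $C_0=4/c_0$ and $\tau=\lfloor c_0d/m\rfloor$. If $\tau=0$, then $C_0m/K\ge1$. The assertion is then trivial for $j\le T$ and follows from \eqref{eq:local} for $j>T$. So let $\tau\ge1$, which implies $\tau\ge K/(C_0m)$.

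\smallskip
{\it Step 1: Reduction to a tree.}
Fix the seed and all signs whose distance from $o$ is not $j$. By Jensen's inequality, it suffices to prove the bound conditionally on these data. We call the remaining signs {\it hidden}. Since $\kappa=K$, every block belongs to exactly one producer. The quotes of this producer on the block, called the quotes of the block, are functions of the signs and the earlier lists of the goods in the block. We extend the rule arbitrarily to all histories and periods.

Set the quotes of all blocks not contained in the ball of radius $\rho$ to zero. The effect moves by at most one link per period and does not reach $o$ by period $T$. What remains is a tree with root $o$. Its {\it nodes} are the goods within distance $j$ and the blocks between them. A good at distance $j-h$ has {\it height} $h$. A block has one parent good and $d$ child goods. The root has $K$ child blocks, and every other good has one parent block and $d$ child blocks.

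In each period a node sends a {\it report} upwards and then receives an {\it input}:
\begin{itemize}
\item A good reports its sign and the $m$ lowest quotes of its child blocks with their names (all quotes, if there are fewer). Its input is the quote of its parent block. The root has no input.
\item A block reports the reports of all its child goods. Its input is the list for its parent good.
\end{itemize}
The list for a good is determined by its report and its input. So the quotes of a block are determined by its earlier reports and inputs. By induction, the report of any node is a function of its earlier inputs and of the hidden signs below it.

A {\it probe} of a node is any deterministic way of choosing its inputs from its reports so far. Let $X$ be the sum of the hidden signs below the node, divided by the square root of their number. Define $\alpha_h(s)$ as the supremum of
\[
\big\|\Ex(X\,|\,\text{reports up to period }s)\big\|_{L_4}
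\]
over all goods of height $h$ and all probes. Define $\beta_h(s)$ in the same way for the blocks whose children have height $h$. Clearly, $\alpha_0(s)\le1$. We have to estimate $\alpha_j(T)$.

\smallskip
{\it Step 2: Questions to single children.}
Fix a node with children $c=1,\ldots,d'$, where $d'\ge d$, and fix a probe. Then $X=\sum_cX_c/\sqrt{d'}$. In Steps 3 and 4 we recover the reports of the node from a finite sequence of questions. Given the earlier answers, each answer will depend on the data of one child only. Hence, the children remain conditionally independent, and only one of the martingales
\[
M_c=\Ex(X_c\,|\,\text{answers so far})
\]
moves at a time.

Now fix the hidden signs below all children except $c$, and all auxiliary randomness. Then the inputs of $c$ and all answers become functions of the reports of $c$ so far. In other words, $c$ is subjected to a probe. By Jensen's inequality, at the end of period $s$,
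\begin{equation}\label{eq:child}
\|M_c\|_{L_4}\le\alpha_h(s)\quad\text{or}\quad\|M_c\|_{L_4}\le\beta_h(s), \tag{A.2}
\end{equation}
according to whether $c$ is a good of height $h$ or a block with children of height $h$.

\smallskip
{\it Step 3: A block.}
In each period, ask the child goods for their reports one after another. The squared increments of $\sum_cM_c/\sqrt d$ add up to $\sum_c[M_c]/d$. Applying both parts of \eqref{eq:burk}, and then \eqref{eq:child}, we get
\begin{equation}\label{eq:block}
\beta_h(s)\le9\,\alpha_h(s). \tag{A.3}
\end{equation}

\smallskip
{\it Step 4: A good.}
Consider a good of height $h+1$. Here we must also account for what is learned from the blocks that are not listed. Let $\Lambda$ be the number of patterns of hidden signs below one child block. In every period, give each child an independent label, uniform on $\{1,\ldots,\Lambda\}$. Only finitely many quotes $v$ can occur. Order the triples $(v,c,l)$ by the value $v$, then by the name of $c$, then by $l$. In this order ask: does $c$ have the quote $v$ and the label $l$? Stop after $m$ positive answers, and pad the sequence with void questions. The positive answers determine the report.

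We claim that a question can move $M_c$ only if the conditional probability $\theta$ of a positive answer is at most $1/2$. A child which has already answered positively in this period reveals nothing new. For any other child, consider the moment when the questions $(v,c,\cdot)$ begin. Each earlier group of questions to $c$ was either completed or answered positively. So its pattern is uniform on some set, and its current label is still uniform and independent of the pattern. Suppose that $N$ of these patterns give the quote $v$, and $N'$ do not. If $N'=0$, the answers depend on the label only, and $M_c$ does not move. Otherwise, after $l-1$ negative answers,
\[
\theta=\frac{N}{N(\Lambda-l+1)+N'\Lambda}\le\frac{N}{N+\Lambda}\le\frac12 .
\]

Now consider the questions $i$ asked in the periods $(w-1)\tau+1,\ldots,w\tau$. Let $\xi_i$ be the increment of the martingale concerned, and let $\eta_i$ be its value in the case of a positive answer. Both $\eta_i$ and the probability $\theta_i$ are known before the question. After a negative answer,
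\[
\xi_i^2=\frac{\theta_i^2\eta_i^2}{(1-\theta_i)^2}\le2\theta_i\eta_i^2 .
\]
Hence $\sum_i\xi_i^2\le Y+2\tilde Y$, where $Y$ is the sum of $\eta_i^2$ over the positive answers and $\tilde Y=\sum_i\theta_i\eta_i^2$. The partial sums $\tilde Y_i$ of $\tilde Y$ are predictable, so
\[
\Ex\tilde Y^2\le2\,\Ex\sum_i\tilde Y_i\,\theta_i\eta_i^2=2\,\Ex\sum_{i\text{ positive}}\tilde Y_i\,\eta_i^2\le2\,\Ex(\tilde YY).
\]
Thus $\|\tilde Y\|_{L_2}\le2\|Y\|_{L_2}$.

The sum $Y$ has at most $m\tau$ terms. By the Cauchy--Schwarz inequality, \eqref{eq:burk} and \eqref{eq:child}, with $M_c$ stopped after period $w\tau$,
\[
\Ex Y^2\le m\tau\,\Ex\sum_i\xi_i^4\le m\tau\sum_{c=1}^{d'}\Ex\big([M_c]^2\big)\le81\,m\tau d'\,\beta_h(w\tau)^4 .
\]
Using \eqref{eq:burk} once more, we obtain
\[
\Big\|\frac1{\sqrt{d'}}\sum_i\xi_i\Big\|_{L_4}^2\le\frac{45}{d'}\|Y\|_{L_2}\le405\sqrt{\frac{m\tau}{d'}}\;\beta_h(w\tau)^2 .
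\]
Since $m\tau/d'\le756^{-4}$ and $\sqrt{405}\le21$, it follows from \eqref{eq:block} that these $\tau$ periods change the conditional expectation of $X$ by at most $\frac14\alpha_h(w\tau)$ in $L_4$. The reports are functions of the answers. Summing over consecutive groups of $\tau$ periods, we therefore get
\[
\alpha_{h+1}(w\tau)\le\frac14\sum_{w'=1}^{w}\alpha_h(w'\tau).
\]

\smallskip
{\it Step 5: Iteration.}
From $\alpha_0\le1$, induction on $h$ gives $\alpha_h(w\tau)\le2^{w-h}$. We take $h=j$ and $w=\lceil T/\tau\rceil\le1+C_0mT/K$. At the root $X=S_j$, and the reports contain the lists for $o$. Since $\|\cdot\|_{L_2}\le\|\cdot\|_{L_4}$, the proposition follows.
\end{proof}

\end{document}
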